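# BLIND IDENTIFICATION WITH MORE INPUTS THAN OUTPUTS AND UNKNOWN ORDER: GENERIC UNIQUENESS AMONG ALL STABLE SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider Moving Average (MA) systems with $I$ outputs, $L$ taps and $J\leqslant I^2L(IL-11)/24-IL$ independent i.i.d. inputs of nonzero kurtosis. We prove that the fourth-order output cumulant determines almost every such system among *all* stable linear systems with at most $J$ inputs, including noncausal ones and ones of infinite order. Small errors in the trispectrum cause at most proportional errors in the system, uniformly in the order of the fitted model. The bound on $J$ is asymptotically within a factor four of a limit that applies even when the order is known. The result extends to ARMA and state-space models. It also implies that, for any number of inputs and even a single output, an open and dense set of stable systems is identified in this way.

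## 1. INTRODUCTION

In blind identification, a linear system has to be recovered from its outputs and the independence of its inputs. For one input and one output, the higher-order spectra of a non-Gaussian process generally determine the system without any assumption on its order [11]. See [5] for the multivariate case with full column rank.

With more inputs than outputs, much less is known. De Lathauwer [8] showed that the fourth-order cumulants of an MA system at its extreme lags admit a Canonical Decomposition (CD) whose factors are the Markov parameters. With $I\geqslant2$ outputs and $L$ taps, this leads to a number of inputs of order $I^2L$. The construction needs the exact value of $L$, since the tensor vanishes when $L$ is overestimated. Frequency-domain methods avoid this requirement. They cover three inputs and two outputs [6] and, for at least two outputs, any number of inputs if the order of the statistics is chosen accordingly [13]. Single-output models of given length are fitted in [9], and a related parameter count appears in [2].

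We ask how many inputs the fourth-order cumulant identifies when nothing is known about the order. Uniqueness within a class of fixed order does not answer this question. Cumulants of opposite signs may cancel, so that long filters can produce a cumulant of short support. An infinite-dimensional set of competing systems has to be excluded.

We prove that almost every MA system with at most

$$J_*(I,L)=\frac{I^2L(IL-11)}{24}-IL \tag{1}$$

inputs of nonzero kurtosis is identified among all stable systems with no more inputs, and that a Lipschitz error bound holds. On the other hand, almost no such system is identified when $J>I(IL+1)(IL+2)/6$, even if $L$ is given. The number of generically identifiable inputs therefore grows like $I^3L^2$. A factor of asymptotically at most four remains between the two bounds, and we do not provide an efficient algorithm.

Section 2 reduces the cumulant to a family of finite decompositions with a cyclic structure. Section 3 proves a uniqueness theorem for the symmetric member of this family. Section 4 extends the uniqueness from finitely many frequencies to all frequencies and draws the consequences. Section 5 concludes.

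The systems are real, but the algebra is done over $\mathbb C$. There, "generic" means outside a proper algebraic subset.

## 2. A CYCLIC CD AND BLIND IDENTIFICATION

The data model is

$$Y(t)=\sum_{j=1}^J\sum_{l\in\mathbb Z}h_j(l)\,X_j(t-l)+N(t),\qquad h_j(l)\in\mathbb R^I .$$

The inputs $X_j$ are mutually independent i.i.d. sequences with fourth-order cumulants $\kappa_j\ne0$. The noise $N$ is Gaussian and independent of the inputs. The system is *stable* if $\sum_l\|h_j(l)\|<\infty$ for every $j$. It is an MA system with $L$ taps if the $h_j$ are supported on $\{0,\dots,L-1\}$.

The output cumulant at times $\tau_1,\dots,\tau_4$ is

$$\sum_j\kappa_j\sum_l h_j(l+\tau_1)\otimes\cdots\otimes h_j(l+\tau_4). \tag{2}$$

Put $\hat h(\omega)=\sum_lh(l)e^{-\mathrm il\omega}$ and $f_j=\kappa_j^{1/4}\hat h_j$, with any choice of the complex fourth root. Knowing (2) is equivalent to knowing the trispectrum

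$$\mathcal S_f(\omega_1,\dots,\omega_4)=\sum_j f_j(\omega_1)\otimes\cdots\otimes f_j(\omega_4),\qquad \omega_1+\dots+\omega_4\in2\pi\mathbb Z .$$

The trispectrum does not change if the $f_j$ are permuted, or multiplied by $\zeta e^{\mathrm im\omega}$ with $\zeta^4=1$ and $m\in\mathbb Z$. These *trivial indeterminacies* correspond to reordering, rescaling and delaying the inputs.

We write $|\cdot|$ for the largest modulus of an entry and $\|\cdot\|_\infty$ for its supremum over the frequencies. A competing system is described in the same way by $g_1,\dots,g_J$, some of which are zero if it has fewer inputs.

**Definition.** The system $f$ is *well identified* if there are $\varepsilon_0,K>0$ with the following property. Every stable system $g$ with $I$ outputs, at most $J$ inputs and $\|\mathcal S_g-\mathcal S_f\|_\infty\leqslant\varepsilon_0$ satisfies, after a trivial indeterminacy has been applied,

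$$\max_j\|g_j-f_j\|_\infty\leqslant K\,\|\mathcal S_g-\mathcal S_f\|_\infty . \tag{3}$$

In particular, equal cumulants then imply equal systems, up to the trivial indeterminacies. The constants may depend on $f$, but not on $g$ or its order. Some bound on the number of competing inputs is unavoidable, because two inputs with the same filter and opposite cumulants cancel.

Now fix $L$ and let $n=IL$. We index the coordinates of $\mathbb C^n$ by pairs $p=(a,i)\in\mathbb Z_L\times\{1,\dots,I\}$ and call $a_p=a$ the *frequency* of $p$. The frequency of a tuple of indices, or of a monomial, is the sum of the frequencies of its members. A quadruple of frequency zero is *balanced*. There are $n^4/L$ ordered balanced quadruples.

For $x^1,\dots,x^4\in(\mathbb C^n)^J$, define an array indexed by the balanced quadruples:

$$\mathcal F(x^1,x^2,x^3,x^4)_{pqrs}=\sum_{j=1}^Jx^1_{jp}\,x^2_{jq}\,x^3_{jr}\,x^4_{js}.$$

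This is a CD of which only the balanced entries are given. We sample the two systems on shifted grids:

$$x(\theta)_{j,(a,i)}=f_j(\theta+2\pi a/L)_i,\qquad y(\theta)_{j,(a,i)}=g_j(\theta+2\pi a/L)_i .$$

If $\varepsilon=\|\mathcal S_g-\mathcal S_f\|_\infty$, then

$$\big|\mathcal F(y(\theta_1),\dots,y(\theta_4))-\mathcal F(x(\theta_1),\dots,x(\theta_4))\big|\leqslant\varepsilon\quad\text{whenever }\theta_1+\dots+\theta_4=0 . \tag{4}$$

When all $\theta_k$ vanish, a competing input of any order contributes only $n$ unknowns to (4). Moreover, the samples $x(0)$ of a generic system with $L$ taps are generic. On this grid, a longer filter therefore has no advantage.

## 3. UNIQUENESS OF THE CYCLIC CD

Write $\Phi(x)=\mathcal F(x,x,x,x)$. For $I=1$, the inversion of $\Phi$ is the fourth-order moment problem of heterogeneous multi-reference alignment [1]. The map $\Phi$ is invariant under the finite group $\Gamma$ generated by the permutations of the $x_j$ and the substitutions

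$$x_{jp}\mapsto\zeta_j\,e^{2\pi\mathrm i m_ja_p/L}\,x_{jp},\qquad \zeta_j^4=1,\quad m_j\in\mathbb Z .$$

Throughout this section we assume $1\leqslant J\leqslant J_*(I,L)$. This implies $n\geqslant12$ and

$$J+n\leqslant\mu,\qquad\text{where }\ \mu=\frac{n^2(n-11)}{24L}. \tag{5}$$

The first lemma adapts the stationarity argument of [3] to a torus, whose representations are far from irreducible.

**Lemma 1.** Let $\mathbb T=(\mathbb C^*)^n$ act on a finite-dimensional space as a direct sum of characters, and let $E$ be a subspace of dimension $e$. Suppose that $\dim U\geqslant\mu\dim(E\cap U)$ for every invariant subspace $U$. If $k+e-2<\mu$, then the sum $t_1E+\dots+t_kE$ is direct for generic $t_1,\dots,t_k\in\mathbb T$.

*Proof:* Put $W(t_1,\dots,t_l)=t_1E+\dots+t_lE$, and let $b_l$ be the generic dimension of $E\cap W(t_1,\dots,t_l)$. By translation, $b_l$ is also the generic dimension of $t_0E\cap W(t_1,\dots,t_l)$. We have $0=b_0\leqslant b_1\leqslant\dots\leqslant e$.

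If the conclusion fails, then $b_{k-1}\geqslant1$. Hence $b_l=b_{l+1}=d\geqslant1$ for some $l\leqslant k+e-2$. For generic arguments, this gives

$$E\cap W(t_1,\dots,t_l)=E\cap W(t_1,\dots,t_{l+1})=E\cap W(t_2,\dots,t_{l+1}).$$

After $l$ such exchanges, $E\cap W(t_1,\dots,t_l)=E\cap W(t_{l+1},\dots,t_{2l})$. Thus the generic intersection is a fixed subspace $E_0$ of dimension $d$.

Let $U$ be the invariant subspace generated by $E_0$. It is a sum of finitely many translates of $E_0$, each of which lies in a generic $W(t_1,\dots,t_l)$. So $U$ lies in that space too, and $E\cap U=E_0$.

Take generic $t_1,\dots,t_{l+1}$. For each $i$, the sum of the other $l$ translates of $E$ contains $U$ and meets $t_iE$ in $t_iE_0\subset U$. Modulo $U$, the spaces $t_iE$ are therefore independent and of dimension $e-d$. It follows that

$$\dim U+l(e-d)=\dim W(t_1,\dots,t_l)\leqslant le .$$

Hence $\dim U\leqslant ld<\mu d$, a contradiction. ∎

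The hypothesis of Lemma 1 will follow from a counting result. The second half of its proof uses the self-correction idea of [4].

**Lemma 2.** Let $\Lambda\subset\mathbb C^n$ be a subspace of dimension $d\geqslant1$. Call a balanced quadruple *active* if $\lambda_p+\lambda_q+\lambda_r+\lambda_s\ne0$ for some $\lambda\in\Lambda$. Then the fraction $\eta$ of ordered balanced quadruples that are active satisfies $\eta\geqslant d(n-11)/n^2$.

*Proof:* We show that

$$\eta\geqslant\frac{d-1}{n}\qquad\text{and}\qquad\eta\geqslant\min\Big(\frac dn,\frac1{11}\Big). \tag{6}$$

The first inequality gives the lemma for $d\geqslant n/11$, and the second for $d\leqslant n/11$.

*First inequality.* Choose $b\in\mathbb Z_L$ and an output $i_0$ uniformly at random. For $k=0,1$, choose a uniform pair $(q_k,r_k)$ of frequency $-b-k$, and join each $a\in\mathbb Z_L$ to $b+k-a$ by an edge of colour $k$.

The two reflections compose to $a\mapsto a+1$, so the graph is connected. Each vertex has one edge or loop of each colour, and there are exactly two loops. The graph is thus a path with a loop at each end.

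Select one of the loops by a fair coin. Let $k(a)$ be the colour of the edge that leads from $a$ towards this loop; at the last vertex, take the loop itself. For $p=(a,i)$, put $s(p)=(b+k(a)-a,\,i_0)$ and consider the balanced quadruple

$$\big(p,\ s(p),\ q_{k(a)},\ r_{k(a)}\big). \tag{7}$$

Given $b$, the colour $k(a)$ is uniform. Hence (7) is uniform among the balanced quadruples that start with $p$. The expected number of active quadruples among the $n$ quadruples (7) is therefore $n\eta$.

Suppose that $\lambda\in\mathbb C^n$ sums to zero on all quadruples (7), and put $w_k=\lambda_{q_k}+\lambda_{r_k}$. Then $\lambda_p+\lambda_{s(p)}=-w_{k(a)}$. Iteration of $s$ takes every index to the fixed point of $s$, so $(w_0,w_1)$ determines $\lambda$. If $w_0=w_1=w$, then $\lambda$ is the constant $-w/2$, whence $w=-w$ and $\lambda=0$.

The $n$ equations thus have at most a one-dimensional solution space. All of $\Lambda$ satisfies the inactive ones, so at least $d-1$ of them are active. Taking expectations gives $n\eta\geqslant d-1$.

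*Second inequality.* Assume $\eta<1/11$. Let $v_p\in\Lambda^*$ be the functional $\lambda\mapsto\lambda_p$. Define the *value* of a tuple of indices as the sum of its $v_p$, so that the active quadruples are those of nonzero value.

Let $P_b$ be the distribution of the value of a uniform pair of frequency $b$. Then

$$1-\eta=\mathbb E_b\sum_wP_b(w)P_{-b}(-w)\leqslant\mathbb E_b\sum_wP_b(w)^2 .$$

So two pairs drawn independently with a common uniform frequency have equal values with probability at least $1-\eta$.

Now fix $b$ and draw independent uniform triples $(q,r,s)$ and $(q',r',s')$ of frequency $b$. Draw $r''$ uniformly such that $(q',r'',s)$ has frequency $b$. The preceding bound applies to the pairs $(q,r),(q',r'')$ and to the pairs $(r'',s),(r',s')$. Thus the two triples have equal values with probability at least $1-2\eta$. Consequently, a uniform triple of frequency $b$ takes some value $w(b)$ with probability at least $1-2\eta$.

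Let $b_1+\dots+b_4=0$. Draw a uniform $4\times3$ table of indices whose columns are balanced and whose rows have frequencies $b_1,\dots,b_4$. Each row and each column is uniform, given its frequency. With probability at least $1-8\eta-3\eta>0$, the rows have the values $w(b_i)$ and the columns have the value zero. Hence $\sum_iw(b_i)=0$. This makes $w$ a homomorphism from $\mathbb Z_L$ to a complex vector space, so $w=0$.

Let $\pi$ be the fraction of indices with $v_p\ne0$. A uniform balanced quadruple starting with such an index is active with probability at least $1-2\eta$. Thus $\pi\leqslant\eta/(1-2\eta)<1/9$. The four indices of a uniform balanced quadruple are pairwise independent, so exactly one of them has $v_p\ne0$ with probability at least $4\pi-12\pi^2\geqslant\pi$. Hence $\eta\geqslant\pi$. Finally $\pi\geqslant d/n$, because the $v_p$ span $\Lambda^*$. ∎

We also use a theorem of Massarenti and Mella [12, Theorem 1.5]. Let $\mathcal X\subset\mathbb P^M$ be an irreducible complex variety of dimension $m$ that spans $\mathbb P^M$. Assume that $(J+1)m+J\leqslant M$, that the Gauss map of $\mathcal X$ is generically finite, and that $\mathcal X$ is not $(J+1)$-defective. Then $\mathcal X$ is $J$-identifiable. In view of the trisecant lemma [7], this means that a generic sum of $J$ points of the cone over $\mathcal X$ determines its summands. By Terracini's lemma, the first and third assumptions hold if the tangent spaces of the cone at $J+1$ generic points are independent.

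**Theorem 1.** Let $1\leqslant J\leqslant J_*(I,L)$. There is a nonempty, $\Gamma$-invariant, Zariski open set $\mathcal O\subset\mathbb T^J$ such that every $x\in\mathcal O$ has the following properties.

(a) The differential $d\Phi_x$ is injective.

(b) The array $\mathcal F(u,x,x,x)$ is symmetric only if $u_j\in\mathbb Cx_j$ for all $j$.

(c) For every $\delta>0$ there is an $\varepsilon>0$ such that each $y\in(\mathbb C^n)^J$ with $|\Phi(y)-\Phi(x)|\leqslant\varepsilon$ lies within distance $\delta$ of the orbit $\Gamma x$.

In addition:

(d) The algebraic set $\mathcal Z$ of all $x\in(\mathbb C^n)^J$ for which $u\mapsto\mathcal F(u,x,x,x)$ is not injective has codimension at least two.

*Proof:* It suffices to prove (a)–(c) for generic $x$, since the finitely many $\Gamma$-translates of an open set may be intersected.

Let $t\in\mathbb T$ multiply entry $(p,q,r,s)$ of an array by $t_pt_qt_rt_s$. The characters of this action correspond to the unordered balanced quadruples, and each of these has at most $24$ orderings. Define

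$$A(\lambda)_{pqrs}=\lambda_p,\qquad B(\lambda)_{pqrs}=\lambda_p+\lambda_q+\lambda_r+\lambda_s .$$

If $x_j\in\mathbb T$ and $u_{jp}=\lambda_{jp}x_{jp}$, then

$$\mathcal F(u,x,x,x)=\sum_jx_j\cdot A(\lambda_j),\qquad d\Phi_x(u)=\sum_jx_j\cdot B(\lambda_j). \tag{8}$$

(a) By Lemma 2, $B$ is injective. Let $E$ be its image, let $U$ be an invariant subspace, and put $\Lambda=B^{-1}(U)$ and $d=\dim\Lambda=\dim(E\cap U)$. The character of every active quadruple occurs in $U$. Hence

$$\dim U\geqslant\frac{d(n-11)}{n^2}\cdot\frac{n^4}{24L}=\mu d .$$

By (5) and Lemma 1, $J+1$ generic translates of $E$ are independent. Together with (8), this proves (a).

(b) We work modulo the symmetric arrays. Every pair of indices extends to a balanced quadruple, so $A(\lambda)$ is symmetric exactly when $\lambda$ is constant. The image $E'$ of $A$ in the quotient thus has dimension $n-1$.

Let $U$ be an invariant subspace of the quotient with $\dim(E'\cap U)=d$. Its preimage $\Lambda\subset\mathbb C^n$ has dimension $d+1$. The coordinate functionals $v_p\in\Lambda^*$ take at least $d+1$ distinct values, so none of the values occurs more than $n-d$ times. Hence $v_p\ne v_q$ for a fraction at least $d/n$ of the ordered balanced quadruples $(p,q,r,s)$.

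For each such quadruple, some $A(\lambda)$ with $\lambda\in\Lambda$ has a nonsymmetric component with the corresponding character. That character occurs in $U$. So $\dim U\geqslant dn^3/(24L)\geqslant\mu d$, and (b) follows from Lemma 1 and (8).

(c) Let $\varphi(t)=(t_pt_qt_rt_s)$, and let $\mathcal X$ be the closure of the image of $\varphi$ in the projective space of symmetric arrays. Distinct monomials are independent, so $\mathcal X$ spans this space. The tangent space of its cone at $\varphi(t)$ is $tE$, and $J+1$ generic such spaces are independent by the proof of (a).

Suppose that the Gauss map is not generically finite. Then the stabilizer of $E$ in $\mathbb T$ has dimension at least two, and its Lie algebra contains a nonconstant vector $\sigma$. Identify a tuple of indices with its exponent vector $m\in\mathbb Z^n$. For every $\lambda$, the function $(\sigma\cdot m)(\lambda\cdot m)$ then agrees on balanced quadruples with a linear function of $m$.

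Take pairs $\alpha\ne\alpha'$ of frequency $b$ and pairs $\beta,\beta'$ of frequency $-b$. The alternating sum of a linear function over $\alpha+\beta$, $\alpha+\beta'$, $\alpha'+\beta'$, $\alpha'+\beta$ is zero. As $\lambda$ is arbitrary, we obtain

$$\big(\sigma\cdot(\alpha-\alpha')\big)(\beta-\beta')+\big(\sigma\cdot(\beta-\beta')\big)(\alpha-\alpha')=0 .$$

There are at least $n^2/(2L)\geqslant6$ unordered pairs of frequency $-b$. At most three of them lie on a line, because their exponents belong to $\{0,1,2\}$. So $\beta-\beta'$ may be chosen independent of $\alpha-\alpha'$, which gives $\sigma\cdot\alpha=\sigma\cdot\alpha'$.

Thus $\sigma_p+\sigma_q$ depends only on $a_p+a_q$. It follows that $\sigma_p$ is a function of $a_p$ with constant increments on $\mathbb Z_L$. So $\sigma$ is constant, a contradiction. By [12], $\mathcal X$ is $J$-identifiable.

If $t_pt_qt_rt_s=1$ on all balanced quadruples, then $t_p$ depends only on $a_p$, and it equals a fourth root of unity times a character of $\mathbb Z_L$. By (a), $\Phi$ is generically finite, so a generic fibre avoids any given proper algebraic subset of $(\mathbb C^n)^J$. A generic fibre is therefore a single $\Gamma$-orbit.

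Finally, a generically finite morphism is finite over a dense Zariski open subset of the closure of its image. Over that subset it is proper in the Euclidean topology. For generic $x$, every sequence with $\Phi(y^{(k)})\to\Phi(x)$ is thus bounded and has all its limit points in $\Gamma x$. This is (c).

(d) For $a\in\mathbb Z_L$, let $\psi_a(x_j)$ be the vector of cubic monomials of frequency $a$, evaluated at $x_j$. Then $x\in\mathcal Z$ if and only if $\psi_a(x_1),\dots,\psi_a(x_J)$ are dependent for some $a$. There are at least $n^3/(6L)>J$ such monomials, so these vectors are generically independent.

Suppose that, for some $a$, they are dependent on a hypersurface $R=0$. We may assume that $R$ involves $x_J$. Fix generic $x_1,\dots,x_{J-1}$, and let $\mathcal K$ be the space of cubics of frequency $a$ that vanish at these points. All members of $\mathcal K$ vanish where $R(x_1,\dots,x_{J-1},\cdot)$ does, so they have a nonconstant homogeneous greatest common divisor $Q$.

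The substitution $x_p\mapsto e^{2\pi\mathrm ia_p/L}x_p$ acts on $\mathcal K$ as a scalar. It therefore maps $Q$ to a multiple of itself, which means that $Q$ has a single frequency. Division by $Q$ embeds $\mathcal K$ in the forms of one frequency and one degree, that degree being at most two. Hence

$$\frac{n^3}{8L}\leqslant\frac{n^3}{6L}-J\leqslant\dim\mathcal K\leqslant\frac{n^2}{L},$$

which contradicts $n\geqslant12$. ∎

## 4. THE BLIND IDENTIFICATION PROBLEM

Let $1\leqslant J\leqslant J_*(I,L)$. We call a stable system *$L$-regular* if $x(0)\in\mathcal O$ and $x(\theta)\notin\mathcal Z$ for every real $\theta$. The system need not have $L$ taps. Since $x(\theta)$ is continuous and periodic, $L$-regularity is preserved by small perturbations of the $h_j$ in $\ell^1$ and of the $\kappa_j$.

**Theorem 2.** Every $L$-regular system is well identified.

*Proof:* Let $g$, $y(\theta)$ and $\varepsilon$ be as in (4), and put $\bar x=x(0)$. The constants in $O(\varepsilon)$, and the bound $\varepsilon_0$ below which $\varepsilon$ is assumed to lie, depend only on $f$. Of $g$ we use only continuity and periodicity.

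*Step 1: the grid.* By Theorem 1(c), $y(0)$ is as close to $\Gamma\bar x$ as we wish, provided that $\varepsilon_0$ is small. Every element of $\Gamma$ is induced by a trivial indeterminacy. We may thus assume that $y(0)$ is close to $\bar x$.

*Step 2: a neighbourhood of the grid, up to scalar factors.* The map $\Psi(u,v)=\mathcal F(u,v,v,v)$ is invariant under $(u_j,v_j)\mapsto(c_j^{-3}u_j,c_jv_j)$. Fix an index $o$ and let $\Sigma$ be the affine space on which $v_{jo}=\bar x_{jo}$ for all $j$. At $(\bar x,\bar x)$ we have

$$d\Psi(\dot u,\dot v)=\mathcal F(\dot u-\dot v,\bar x,\bar x,\bar x)+d\Phi_{\bar x}(\dot v).$$

Suppose that this vanishes. The last term is symmetric, so Theorem 1(b) gives $\dot u_j-\dot v_j=c_j\bar x_j$. Theorem 1(a) then gives $\dot v_j=-c_j\bar x_j/4$. On the tangent space of $\Sigma$, this forces $c_j=0$.

So $\Psi|_\Sigma$ is an immersion at $(\bar x,\bar x)$. There is a closed ball $\mathcal B\subset\Sigma$ around this point, of radius $\rho<\min_j|\bar x_{jo}|/2$, on which

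$$|z-z'|\leqslant K_1\,|\Psi(z)-\Psi(z')| . \tag{9}$$

Let $z(\theta)$ and $z'(\theta)$ be obtained by rescaling $(x(-3\theta),x(\theta))$ and $(y(-3\theta),y(\theta))$ into $\Sigma$. The second point is defined when all $y(\theta)_{jo}$ are nonzero. Choose $r>0$, depending only on $f$, such that $z(\theta)$ is defined and within $\rho/3$ of the centre of $\mathcal B$ for $|\theta|\leqslant r$.

Let $\Theta$ be the set of $\theta\in[-r,r]$ for which $z'(\theta)$ is defined and belongs to $\mathcal B$. It contains $0$ by Step 1. On $\Theta$, (4) and (9) give

$$|z'(\theta)-z(\theta)|\leqslant K_1\varepsilon\leqslant\rho/3,$$

so $\Theta$ is open in $[-r,r]$. On $\Theta$, the coordinate $u_{jo}$ of $z'(\theta)$ equals $y(-3\theta)_{jo}\,y(\theta)_{jo}^3/\bar x_{jo}^3$ and is bounded away from zero. Hence $y(\theta)_{jo}$ cannot vanish at a limit point of $\Theta$, and $\Theta$ is closed.

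Therefore $\Theta=[-r,r]$. With the continuous nonzero functions $\alpha_j(\theta)=y(\theta)_{jo}/x(\theta)_{jo}$, we obtain

$$y_j(\theta)=\alpha_j(\theta)\big(x_j(\theta)+O(\varepsilon)\big),\qquad|\theta|\leqslant r . \tag{10}$$

*Step 3: the scalar factors are nearly exponential.* By Theorem 1(a), the $J$ summands of $\Phi(\bar x)$ are linearly independent. Decrease $r$ so that the summands $M_j$ of $\mathcal F(x(\theta_1),\dots,x(\theta_4))$ stay independent on the compact set $|\theta_k|\leqslant r$. If $\sum_k\theta_k=0$ and $P_j=\prod_k\alpha_j(\theta_k)$, then (4) and (10) give

$$\sum_jP_j\big(M_j+O(\varepsilon)\big)=\sum_jM_j+O(\varepsilon).$$

Thus $\max_j|P_j-1|=O(\varepsilon)\,(1+\max_j|P_j|)$, and so $P_j=1+O(\varepsilon)$.

In particular, $\alpha_j(0)^4=1+O(\varepsilon)$. As $\alpha_j(0)$ is close to $1$, there is a continuous logarithm $\beta_j$ of $\alpha_j$ with $\beta_j(0)=O(\varepsilon)$. The admissible $(\theta_1,\dots,\theta_4)$ form a connected set, so $\sum_k\beta_j(\theta_k)=O(\varepsilon)$ on all of it.

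Put $c_j=\beta_j(r)/r$ and $\gamma(\theta)=\beta_j(\theta)-c_j\theta$. Then $\gamma(r)=0$ and, for arguments in $[-r,r]$,

$$\gamma(-\theta)=-\gamma(\theta)+O(\varepsilon),\qquad\gamma(\theta+\theta')=\gamma(\theta)+\gamma(\theta')+O(\varepsilon).$$

As in Hyers' theorem [10], this forces $\gamma$ to be small. Indeed, let $G$ be the maximum of $|\gamma|$ on $[0,r]$, attained at $\theta_0$. One of $\theta_0$ and $r-\theta_0$ lies in $[0,r/2]$, and there $|\gamma|\geqslant G-O(\varepsilon)$. Doubling this argument gives $G\geqslant2G-O(\varepsilon)$. Hence $\gamma=O(\varepsilon)$ on $[-r,r]$.

Define $\tilde y_j(\theta)=e^{-c_j\theta}y_j(\theta)$ for all real $\theta$. The exponentials cancel in (4), so (4) also holds for $\tilde y$. By (10),

$$\tilde y(\theta)=x(\theta)+O(\varepsilon) \tag{11}$$

for $|\theta|\leqslant r$. No bound on $c_j$ has been used.

*Step 4: propagation.* Write $T_v(u)=\mathcal F(u,v,v,v)$. By regularity and compactness, the smallest singular value of $T_{x(\theta)}$ has a positive lower bound independent of $\theta$.

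Suppose that (11) holds for $|\theta|\leqslant R$. For these $\theta$, the map $T_{\tilde y(\theta)}=T_{x(\theta)}+O(\varepsilon)$ is uniformly bounded below as well. Applying (4) at $(-3\theta,\theta,\theta,\theta)$ gives

$$T_{\tilde y(\theta)}\big(\tilde y(-3\theta)-x(-3\theta)\big)=O(\varepsilon).$$

So (11) holds for $|\theta|\leqslant3R$, with a larger constant. After a number of steps that depends only on $r$, it holds on $[0,2\pi]$.

*Step 5: the exponentials are delays.* Both $x$ and $y$ have period $2\pi$. Comparing (11) at $0$ and $2\pi$ gives $e^{-2\pi c_j}=1+O(\varepsilon)$. Thus $c_j=\mathrm im_j+O(\varepsilon)$ with $m_j\in\mathbb Z$. The coordinates of frequency zero in (11) now read

$$e^{-\mathrm im_j\theta}g_j(\theta)=f_j(\theta)+O(\varepsilon),\qquad0\leqslant\theta\leqslant2\pi .$$

This is (3). ∎

We can now state the main result.

**Theorem 3.** Let $1\leqslant J\leqslant J_*(I,L)$ and fix nonzero $\kappa_1,\dots,\kappa_J$. Let $\mathcal V$ be a finite-dimensional real space of exponentially decaying sequences in $\mathbb R^I$. Assume that, for every real $\theta$, the vectors $(\hat h(\theta+2\pi a/L))_{a\in\mathbb Z_L}$ with $h\in\mathcal V$ span $\mathbb C^{IL}$ over $\mathbb C$. Then almost every system $(h_1,\dots,h_J)\in\mathcal V^J$ is $L$-regular, and hence well identified among all stable systems with at most $J$ inputs.

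*Proof:* Let $D=\dim\mathcal V^J$. For every $\theta$, the map $h\mapsto x(\theta)$ extends to a linear surjection on the complexification of $\mathcal V^J$. The condition $x(0)\in\mathcal O$ therefore fails only on a proper algebraic subset of $\mathcal V^J$.

The set of pairs $(\theta,h)\in\mathbb R\times\mathcal V^J$ with $x(\theta)\in\mathcal Z$ is real analytic. By Theorem 1(d), each of its slices at fixed $\theta$ consists of the real points of a complex algebraic set of codimension at least two. Each slice thus has dimension at most $D-2$. The whole set has dimension at most $D-1$, so its projection on $\mathcal V^J$ has measure zero. Theorem 2 completes the proof. ∎

**Corollary 1.** Fix nonzero input cumulants. In (i)–(iii), assume $1\leqslant J\leqslant J_*(I,L)$.

(i) Almost every MA system with $L$ taps is well identified.

(ii) Let $\mathbf P(z)$ be a real $I\times I$ polynomial matrix that is invertible on the unit circle. For almost every MA part $\mathbf H(z)$ with $L$ taps, the ARMA system $\mathbf P(z)^{-1}\mathbf H(z)$ is well identified.

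(iii) Let $\mathbf A\in\mathbb R^{\nu\times\nu}$ have spectral radius less than one, let $\mathbf C\in\mathbb R^{I\times\nu}$, and let the rows of $\mathbf C,\mathbf{CA},\dots,\mathbf{CA}^{L-2}$ be linearly independent. For almost every $(\mathbf B,\mathbf D)$, the system $\mathbf D+\mathbf C(z-\mathbf A)^{-1}\mathbf B$ is well identified.

(iv) For all $I\geqslant1$ and $J\geqslant1$, the well identified systems contain an open and dense subset of the stable systems, in the $\ell^1$ topology.

*Proof:* In (i) and (ii), the hypothesis of Theorem 3 follows from polynomial interpolation at $L$ distinct points.

For (iii), let $z_1,\dots,z_L$ be distinct points of the unit circle, and suppose that the row vectors $u_1,\dots,u_L$ annihilate all sample vectors. Then $\sum_lu_l=0$ and $\sum_lu_l\mathbf C(z_l-\mathbf A)^{-1}=0$. By the first equation, the polynomial

$$w(z)=\sum_lu_l\prod_{k\ne l}(z_k-z)=\sum_mw_mz^m$$

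has degree at most $L-2$. By the second, $\sum_mw_m\mathbf{CA}^m=0$. Hence $w=0$, and evaluation at $z_l$ gives $u_l=0$. So Theorem 3 applies.

For (iv), approximate a stable system by its truncation to a window of $L$ taps, with $L$ so large that $J\leqslant J_*(I,L)$. By Theorem 3, the $L$-regular systems are dense among the systems supported on this window. The union over $L$ of the sets of $L$-regular systems is therefore dense, and it is open. ∎

In (ii) and (iii), the matrices $\mathbf P$, $\mathbf A$ and $\mathbf C$ are not assumed known to the observer, since the competing systems are arbitrary. For generic $(\mathbf A,\mathbf C)$ one may take $L=\lfloor\nu/I\rfloor+1$.

A parameter count shows that the growth rate in (1) cannot be improved.

**Proposition 1.** Fix nonzero input cumulants and an observable pair $(\mathbf A,\mathbf C)$, where $\mathbf A$ has size $\nu$ and spectral radius less than one. If

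$$J>\frac1{\nu+I}\left[\binom{\nu+I+3}{4}-\binom{\nu+3}{4}\right], \tag{12}$$

then almost every system $\mathbf D+\mathbf C(z-\mathbf A)^{-1}\mathbf B$ shares its fourth-order cumulant with uncountably many inequivalent systems of the same family. For MA systems with $L$ taps, this holds with $\nu=I(L-1)$.

*Proof:* The impulse responses of one input form a space $\mathcal V$ of causal sequences, of dimension $\nu+I$. It is invariant under the shift $(Sh)(l)=h(l+1)$, $l\geqslant0$. By symmetry and stationarity, it suffices to consider (2) with $\tau_1=0$ and all $\tau_k\geqslant0$.

Each such entry is obtained by evaluating the symmetric tensor $\sum_j\kappa_j\sum_{l\geqslant0}(S^lh_j)^{\otimes4}$ on a product of four linear forms on $\mathcal V$. One of these forms is a coordinate of $h(0)$. The quartics in the ideal generated by these $I$ coordinates form a space whose dimension is the bracket in (12).

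Under (12), the polynomial map from $\mathcal V^J$ to the cumulant thus has rank less than $\dim\mathcal V^J$. Its fibre through almost every point has positive dimension. With the $\kappa_j$ fixed, only countably many systems are equivalent to a given one. MA systems are obtained by taking a block shift for $\mathbf A$. ∎

**Remark 1.** For MA systems, the right-hand side of (12) is at most $I(IL+1)(IL+2)/6$. Its ratio to $J_*(I,L)$ is at most $4+o(1)$ as $IL\to\infty$. For fixed $L$ and $I\to\infty$, the ratio tends to $(L^4-(L-1)^4)/L^3$. So (1) is asymptotically sharp for an instantaneous mixture that competes with all convolutive ones. For $I=8$ and $L=16$, the bound stated in [8] allows $677$ inputs with known order. Equation (1) allows $4864$ with unknown order, and (12) excludes more than $20609$.

**Remark 2.** It was suggested in [8] to fit the cumulant at many lags. Inequality (3) justifies such a fit without order selection. Let $f$ be well identified, let an estimated trispectrum be uniformly within $\varepsilon$ of $\mathcal S_f$, and let a stable model with at most $J$ inputs match the estimate uniformly within $\varepsilon'$. If $\varepsilon+\varepsilon'\leqslant\varepsilon_0$, then the model is within $K(\varepsilon+\varepsilon')$ of $f$, up to the trivial indeterminacies, however much its order exceeds the true one.

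## 5. CONCLUSION

We have shown that the fourth-order cumulant identifies almost every MA system with up to $J_*(I,L)\sim I^3L^2/24$ inputs of nonzero kurtosis, among all stable systems with no more inputs. The identification obeys a Lipschitz bound that is uniform in the order of the competing model. The same holds for the ARMA and state-space families of Corollary 1. For systems of unrestricted memory, a single output suffices for any finite number of inputs, on an open and dense set.

Three questions remain open. We do not know whether identification with unknown order extends to the parameter count (12) when $L\geqslant2$. The constants $K$ and $\varepsilon_0$ have not been estimated. Finally, the propagation in Step 4 is linear, but we have no efficient algorithm for the initial cyclic decomposition at these numbers of inputs.
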